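# Equilibrium Selection by Time-Varying Communication Networks in Decentralized Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which Nash equilibria can be robust limits of decentralized fictitious play (DFP). In DFP, agents best respond to estimates of each other's empirical frequencies, obtained by averaging over a time-varying network. The estimation errors vanish, and existing results give DFP the same guarantees as standard fictitious play. We show that the network can nevertheless decide the limit. Call an equilibrium attainable if one network, fixed in advance and possibly containing passive relays, makes DFP converge to it in the given game and to its continuation in all nearby games. In almost every finite game, an equilibrium is attainable if and only if its actions can be reached from the prior by iterated best responses and it is not a mixed equilibrium with local strategic complementarities. An eventually periodic gossip schedule with constant weights then attains it at rate $O(1/t)$. We also characterize the equilibria that one network attains from all initial conditions. Thus the timing of messages alone can make DFP converge in the games of Shapley and Jordan. It can also hold DFP at the worst equilibrium in an open set of near-potential games in which fictitious play always reaches a strict equilibrium.

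## I. Introduction

In fictitious play (FP), each agent best responds to the empirical frequencies of the others' past actions. The frequencies approach the set of Nash equilibria in potential games [3], and an approximate guarantee holds in near-potential games [4]. In other games they can cycle forever, as in the examples of Shapley [5] and Jordan [6]. FP also tends to avoid mixed equilibria. In continuous time, it converges to a pure equilibrium from almost every initial condition in almost every potential game [11]. In two-agent games it almost never converges cyclically to an equilibrium in which both agents use more than two actions [12].

When agents cannot observe everyone, they can estimate the frequencies by averaging with their neighbors. This is decentralized fictitious play (DFP) [7], [8]. Aydın, Arefizadeh and Eksin [1], [2] proved that DFP over time-varying networks satisfies the bounds known for FP in near-potential games, and concluded that the two processes have the same convergence properties. More generally, vanishing errors leave all limit points in the chain recurrent set of the best-response dynamics [9], [10]. These results are outer bounds, and each of them allows every Nash equilibrium as a limit. They do not say which equilibria occur, or whether the network has any lasting effect on the outcome.

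Here we answer both questions for the class of networks considered in [1]. The network may include relays, which are nodes that pass on estimates and have no effect on payoffs. We ask when a single network, which never reacts to the play, makes DFP converge to a given equilibrium throughout a neighborhood of the game. The neighborhood matters because a mixed equilibrium moves with the payoffs, so the network cannot simply replay a script.

For almost every game there are exactly two obstacles (Theorem 3). The first is that some action of the equilibrium cannot be reached by iterated best responses. The second is that the equilibrium is mixed and its actions can be ordered so that they are strategic complements there (Theorem 1). If neither obstacle is present, a periodic schedule of pairwise averaging steps, preceded by a finite initial phase, suffices (Theorem 2). This holds however unstable the equilibrium is under FP. The bounds of [1] therefore remain valid, but DFP and FP can have different limits on open sets of near-potential games (Section V).

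The closest positive results change the learning rule. Shamma and Arslan [13] add derivative action. Toonsi and Shamma [14] design higher-order gradient dynamics that locally stabilize an isolated completely mixed equilibrium of a polymatrix game, also in nearby games. We leave the learning rule and the averaging weights unchanged and choose only when links are active. Our negative result adapts the monotonicity arguments of Echenique and Edlin [15] and Echenique [16] for games of strategic complements. The construction borrows two ideas from control: stabilization by delays and periodically switched feedback [17], [18], and linearization of a discontinuous element by dither [19].

## II. Games and Their Equilibria

A game $\Gamma$ has agents $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, action sets $\mathcal A_i$ with $2\le|\mathcal A_i|\le K$, and utilities $u_i$ on $\mathcal A=\prod_i\mathcal A_i$. With the action sets fixed, a game is a point of a Euclidean space, to which "nearby" and "almost every" refer. A game is $\delta$-near-potential if there is a function $u$ such that every unilateral deviation changes $u$ and the deviator's utility by amounts that differ by at most $\delta$ [4].

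We treat the action sets as disjoint and write $e_b$ for the unit vector of action $b$. Let $X=\prod_i\Delta\mathcal A_i$, and let $\mathcal T$ be its tangent space. A profile $a\in\mathcal A$ is identified with the vertex $\sum_ie_{a_i}$ of $X$. Utilities are extended multilinearly, and $\|\cdot\|$ is the maximum norm.

Let $x$ be a Nash equilibrium with supports $S_i$, and put $S=\prod_iS_i$. A *switch* of agent $i$ is a vector $\alpha=e_b-e_c$ with distinct $b,c\in S_i$. Its *gain* at $y\in X$ is
$$g_\alpha(y)=u_i(b,y_{-i})-u_i(c,y_{-i}),$$
so $g_\alpha(x)=0$. Let $V\subseteq\mathcal T$ be the span of all switches. There is a unique linear map $M:\mathcal T\to V$ such that
$$\alpha^\top Mv=Dg_\alpha(x)\,v\qquad\text{for every switch }\alpha .$$
Note that $\alpha^\top M\beta=0$ when $\alpha$ and $\beta$ are switches of the same agent.

**Definition 1 (Regular Equilibrium).** The equilibrium $x$ is *regular* if no action outside the supports is a best response to $x$, and $M$ is invertible on $V$.

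By the implicit function theorem, every game $\Gamma'$ near $\Gamma$ then has a unique equilibrium $x(\Gamma')$ near $x$. It is regular, has the same supports, and depends smoothly on $\Gamma'$.

**Definition 2 (Complementary and Frustrated Equilibria).** Let $x$ be an equilibrium that is not pure.

- It is *complementary* if each $S_i$ has a linear order $\succ$ such that $\alpha^\top M\beta>0$ for all upward switches $\alpha,\beta$ of different agents. Here $e_b-e_c$ is upward if $b\succ c$.
- It is *frustrated* if its switch graph is strongly connected. This graph has the switches as vertices, and an arc $\beta\to\alpha$ whenever $\alpha^\top M\beta>0$.

For regular equilibria, both properties persist in nearby games. Generically, they are the only possibilities.

**Lemma 1.** *Let $x$ be regular and not pure. If $\alpha^\top M\beta\ne0$ for all switches of different agents, then $x$ is either complementary or frustrated, and not both.*

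*Proof.* If $x$ is complementary, no arc leaves the set of upward switches, so $x$ is not frustrated.

Suppose $x$ is not frustrated. Then some nonempty proper set $C$ of switches has no outgoing arc. At least two agents mix, since otherwise $M$ vanishes on $V$. Let $\beta\in C$ belong to agent $j$, and let $i\ne j$ mix. The entries of $M\beta$ on $S_i$ are distinct, so they order $S_i$. The successors of $\beta$ among the switches of $i$ are the upward switches for this order. Applying this observation twice shows that $C$ contains the upward switches of some order on every $S_i$.

If $C$ contained any further switch, it would contain a pair $\pm\beta$. It would then contain all switches of the other agents, and hence all switches. Thus $C$ is exactly the set of upward switches. For $\alpha,\beta\in C$ of different agents, $\alpha^\top M\beta<0$ would give an arc $\beta\to-\alpha$ leaving $C$. So $x$ is complementary. ∎

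## III. Decentralized Fictitious Play

The nodes of the network are the $N$ agents and finitely many *relays*. In the model of [1], a relay is an agent with a dominant action that affects nobody else. Adding relays changes neither the equilibria, nor the distance to a potential game, nor the course of FP. We ignore their actions.

Each node $l$ holds a vector $\upsilon^l=(\upsilon^l_j)_{j\in\mathcal N}\in X$, whose value at the end of round $t$ is $\upsilon^l_t$. In round $t$ it listens to a set $\mathcal N_{l,t}$ of other nodes.

**Algorithm 1 (DFP).** Given initial vectors $\upsilon^l_0\in X$, repeat for $t=1,2,\dots$:

1. Each node $l$ sets $\upsilon^l_{j,t}=\sum_kw^l_{jk,t}\,\upsilon^k_{j,t-1}$ for every agent $j\ne l$.
2. Each agent $i$ plays an action $a_{i,t}$ that maximizes $u_i(\cdot,\upsilon^i_{-i,t})$.
3. Each agent $i$ sets $\upsilon^i_{i,t}=f_{i,t}:=\frac1t\sum_{s\le t}e_{a_{i,s}}$.

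Ties are broken arbitrarily, except that an agent whose estimates of the others have not changed repeats its action. Any resulting sequence is a *run*. A *network* is a sequence of links and weights fixed before play. It is *admissible* if it satisfies the following assumptions from [1].

**Assumption 1.** The links that are active infinitely often form a strongly connected graph.

**Assumption 2.** For some $T_B$, each of these links is active at least once in every $T_B$ consecutive rounds.

**Assumption 3.** For some $\eta>0$ and all $j\ne l$, the weights $w^l_{jk,t}$ sum to one over $k$, are at least $\eta$ for $k\in\mathcal N_{l,t}\cup\{l\}$, and vanish otherwise.

The next fact is standard; compare [1, Lemma 1].

**Lemma 2.** *On an admissible network, $\|\upsilon^l_t-f_t\|\to0$ for every node $l$. If $f_t$ converges, its limit is a Nash equilibrium.*

*Proof.* Let $H$ be $T_B$ times the number of nodes. Every copy $\upsilon^l_{j,t+H}$ is a convex combination of the copies at time $t$ and of the values $f_{j,s}$ with $t\le s\le t+H$. By the assumptions, the latter have total weight at least $\eta^H$. The largest error $E_t$ therefore satisfies $E_{t+H}\le(1-\eta^H)E_t+H/t$, so $E_t\to0$. If $f_t\to x$, every action played infinitely often is then a best response to $x$. ∎

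Our constructions use only networks of a simple kind. Fix any $\omega\in(0,1/2]$.

**Definition 3 (Gossip Network).** In each round of a *gossip network*, either no link is active (the network *idles*), or one node $l$ listens to one node $k$ and replaces $\upsilon^l_j$ by $(1-\omega)\upsilon^l_j+\omega\upsilon^k_j$ for all $j\ne l$.

An eventually periodic gossip network is admissible if the links of one period form a strongly connected graph.

## IV. Attainable Equilibria of DFP

### A. Game theoretic preliminaries

**Definition 4 (Attainable Equilibrium).** A regular equilibrium $x$ of $\Gamma$ is *attainable from the prior* $p\in X$ if there are an admissible network and a neighborhood $\mathcal U$ of $\Gamma$ with the following property. For every $\Gamma'\in\mathcal U$, every run in which all nodes start at $p$ satisfies $f_t\to x(\Gamma')$. The equilibrium is *globally attainable* if one network and one neighborhood have this property for all initial vectors.

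DFP can only use actions that are best responses to mixtures of the prior and of actions already played. We formalize this as follows.

**Definition 5 (Reachability).** A *plan* is a finite list of queries. Query $k$ names an agent $i_k$. For each agent $j$, it also specifies the coefficients of a convex combination $q^k_j$ of $p_j$ and of the answers that $j$ gave to earlier queries. Its answer is the best response of $i_k$ to $q^k$. An action is *reachable from* $p$ if it is an answer in a plan whose best responses are all unique. An equilibrium is reachable if all actions in its supports are.

By concatenating plans and dropping queries with repeated answers, we obtain all reachable actions from one plan with at most $NK$ queries.

For sets $B_j\subseteq\mathcal A_j$, put $\mathcal H(p,B)=\prod_j\operatorname{conv}(\{p_j\}\cup\{e_b:b\in B_j\})$. For each fixed $p$, almost every game has the following properties (Lemma 7 in the Appendix).

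- **(G1)** All equilibria are regular.
- **(G2)** At every equilibrium, $\alpha^\top M\beta\ne0$ for all switches of different agents.
- **(G3)** Best responses to rational points of $X$ are unique.
- **(G4)** For every $B$, an action that is a best response to some point of $\mathcal H(p,B)$ is the unique best response to some point of $\mathcal H(p,B)$.

### B. The obstruction

Near a complementary equilibrium, a subsidy for higher actions pushes the play upward. The indifference conditions, however, prevent the equilibrium from moving upward. Hence the play cannot follow the equilibrium.

**Theorem 1.** *Fix an admissible network and the initial vectors. The set of games in which some run converges to a regular complementary equilibrium has Lebesgue measure zero.*

*Proof.* For $j\ne i$, Algorithm 1 gives
$$\upsilon^i_{j,t}=c^i_{j,t}+\sum_{s<t}\kappa^i_j(t,s)\,e_{a_{j,s}},\tag{1}$$
where $c^i_{j,t}$ and $\kappa^i_j(t,s)\ge0$ depend only on the network and the initial vectors.

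Suppose a run in $\Gamma$ converges to a regular complementary $x$. Let $U$ be the intersection of $X$ with a rational open box containing $x$. Take $U$ so small that, throughout $U$, all best responses lie in the supports and $Dg_\alpha\,\beta>0$ for all upward switches $\alpha,\beta$ of different agents. Let $P$ be the closed convex cone generated by the upward switches. Since $U$ is a product of convex sets, every upward switch $\alpha$ of an agent $i$ satisfies
$$g_\alpha(y')\ge g_\alpha(y)\quad\text{if }y,y'\in U\text{ and }y'_j-y_j\in P\text{ for all }j\ne i.\tag{2}$$

By Lemma 2, all estimates lie in $U$ after some time $t_0$. Label $\Gamma$ by the supports, their orders, $U$, $t_0$, and the actions played up to $t_0$. There are countably many labels, so it suffices to show that the games with a given label form a null set.

Let $\mathcal K$ be the nonempty open convex cone of games $(h_i)$ in which $h_i(b,a_{-i})>h_i(c,a_{-i})$ for all $a_{-i}$ whenever $b\succ c$ in $S_i$. Suppose $\Gamma$ and $\Gamma'$ have the same label and $\Gamma'-\Gamma\in\mathcal K$. Then $g'_\alpha>g_\alpha$ on $X$ for every upward $\alpha$.

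We claim that $a'_{i,t}\succeq a_{i,t}$ for all $i$ and all $t>t_0$. Assume this holds before round $t$. By (1), $\upsilon'^i_{j,t}-\upsilon^i_{j,t}\in P$ for $j\ne i$. If $a_{i,t}\succ a'_{i,t}$, then $\alpha=e_{a_{i,t}}-e_{a'_{i,t}}$ is upward, and (2) gives the contradiction
$$0\ge g'_\alpha(\upsilon'^i_t)>g_\alpha(\upsilon'^i_t)\ge g_\alpha(\upsilon^i_t)\ge0 .$$
This proves the claim.

It follows that the two limits satisfy $x'_j-x_j\in P$ for all $j$. For any upward $\alpha$ we then have
$$0=g'_\alpha(x')>g_\alpha(x')\ge g_\alpha(x)=0,$$
which is impossible.

So no two games with the same label differ by an element of $\mathcal K$. Choose a unit vector $k$ and $r>0$ such that $\mathcal K$ contains the Euclidean ball of radius $r$ around $k$. If two such games differ by $sk+v$ with $v\perp k$, then $|s|\le\|v\|_2/r$. The games therefore lie on the graph of a Lipschitz function over a subset of $k^\perp$, which is a null set. ∎

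### C. Stabilization

At a frustrated equilibrium, the network will control the deviation $\xi$ of the action counts from their equilibrium values. By showing an agent outdated information, it can add to $\xi$ a positive multiple of a switch times an outdated gain of that switch. We first show that finitely many such corrections cancel every initial deviation at once.

**Lemma 3.** *Let $x$ be regular and frustrated, and let $D=\dim V$. There are linear maps $Y_0=I,Y_1,\dots,Y_n=0$ on $V$ such that*
$$Y_{k+1}=Y_k+c_k\,\alpha_k\alpha_k^\top M\,(Y_{\tau(k)}+I),\tag{3}$$
*where $\alpha_k$ is a switch, $c_k>0$ and $\tau(k)\le k$. Apart from the steps with $\tau(k)=k$, the index $\tau(k)$ takes at most $2D^2+1$ values.*

*Proof.* Choose switches $\beta_1,\dots,\beta_D$ that form a basis of $V$. By regularity, the forms $\varphi_h=\beta_h^\top M$ are a basis of the dual of $V$. Hence the $D^2$ maps $\beta_g\varphi_h$ are a basis of the space of linear maps on $V$.

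Fix $g$, $h$ and a sign. Take a directed walk $\beta_h=\gamma_0\to\dots\to\gamma_\ell=\pm\beta_g$ with $\ell\ge1$ in the switch graph. Put $\psi_0=\varphi_h=\frac12\gamma_0^\top M(Y_0+I)$. For $r=0,\dots,\ell-1$, let $Y$ be the last map constructed so far. Append $Y^+=Y+c\,\gamma_r\psi_r$ with $c>0$, and set
$$\psi_{r+1}=\frac{\gamma_{r+1}^\top M(Y^++I)}{c\,\gamma_{r+1}^\top M\gamma_r}=\psi_r+\frac{\gamma_{r+1}^\top M(Y+I)}{c\,\gamma_{r+1}^\top M\gamma_r}.$$
The denominators are positive. So each appended step has the form (3), with $\tau(k)=0$ if $r=0$ and $\tau(k)=k$ otherwise.

Taking each $c$ large makes $E^\pm_{gh}:=\gamma_\ell\psi_\ell$ as close to $\pm\beta_g\varphi_h$ as we wish. Moreover, any positive multiple of $E^\pm_{gh}$ can be added later by a step (3) that refers to the last map of this walk.

Carry this out for all $2D^2$ choices in turn. The convex hull of the maps $\pm\beta_g\varphi_h$ has $0$ in its interior. If the approximations are close enough, so does the convex hull of the $E^\pm_{gh}$. Thus $-Y$, for the last map $Y$, is a nonnegative combination of the $E^\pm_{gh}$. Adding its nonzero terms one at a time leads to $0$. ∎

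To implement (3) we use four *instructions*, with a precision parameter $m$.

- **Copy**$(l,k)$: node $l$ listens to node $k$ for $m$ rounds. Ideally $l$ acquires the vector of $k$, except for its own component if $l$ is an agent.
- **Mix**$(r,k,k',\lambda)$, for distinct relays: ideally $r$ acquires $\lambda\upsilon^k+(1-\lambda)\upsilon^{k'}$. Starting from $\lambda_m=\lambda$, write $\lambda_s=\omega\chi_s+(1-\omega)\lambda_{s-1}$ with $\chi_s\in\{0,1\}$ and $\lambda_{s-1}\in[0,1]$. This is possible because $\omega\le1/2$. In the $s$-th of $m$ rounds, $r$ listens to $k$ if $\chi_s=1$ and to $k'$ otherwise.
- **Stamp**$(r,j)$: Copy$(j,r)$ followed by Copy$(r,j)$. Ideally the $j$-component of relay $r$ becomes $f_j$ and its other components are unchanged.
- **Snap**$(r)$: Stamp$(r,j)$ for every agent $j$. Ideally relay $r$ acquires $f$.

**Lemma 4.** *Suppose that the vectors of any two nodes differ by at most $\rho$ at time $t\ge1$. A fixed number of consecutive instructions takes $O(m)$ rounds. Whatever the agents play, the result differs from the ideal one by $O((1-\omega)^m\rho+m/t)$.*

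*Proof.* Each round changes $f$ by at most $1/t$, and all updates are convex combinations. So freezing $f$ changes the result by $O(m/t)$. With $f$ frozen, the vectors stay within $\rho$ of each other, and a Copy has error at most $(1-\omega)^m\rho$. A Mix would be exact if $r$ started at $\lambda_0\upsilon^k+(1-\lambda_0)\upsilon^{k'}$, and the initial discrepancy is multiplied by $(1-\omega)^m$. ∎

We now construct one period of the network. Fix a regular frustrated $x$ and a sequence (3). Put
$$\mu=\max\{|\alpha^\top Mv|:\alpha\text{ a switch},\ v\in\mathcal T,\ \|v\|\le1\},\qquad\Lambda=8\mu\max_k\|Y_k+I\|\ge16\mu .$$
For $b\in S_i$, define $\zeta_b\in V$ by $M\zeta_b=\Lambda\big(e_b-|S_i|^{-1}\sum_{c\in S_i}e_c\big)$. For a switch $\alpha$ we then have
$$\alpha^\top M\zeta_b=\begin{cases}\Lambda&\text{if }\alpha=e_b-e_c\text{ for some }c,\\0&\text{if }\alpha\text{ does not involve }b.\end{cases}\tag{4}$$
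We assign to each such $b$ a relay $G_b$, called its *guide*. We also use $2D^2+2$ relays for snapshots and two scratch relays $r_1,r_2$.

Let $L$ be a large integer and $m=\lceil L^{1/4}\rceil$. Consider a game with $\|\Gamma'-\Gamma\|\le L^{-2}$ and write $x'=x(\Gamma')$, so that $\|x'-x\|=O(L^{-2})$. Define the rescaled deviation
$$[y]_t=\frac tL\,(y-x').$$
We say that the system is *ready* at time $t\ge L^2$ if the following hold.

- **(R1)** $\|[f_t]_t\|\le1$, and at most $\sqrt L$ of the first $t$ rounds contain an action outside the supports.
- **(R2)** $\|[\upsilon^{G_b}_t]_t-\zeta_b\|\le2$ for every guide.
- **(R3)** $\|[\upsilon^l_t]_t\|\le\max_b\|\zeta_b\|+2$ for every node.

**Lemma 5.** *Let $\pi$ be a distribution on $S$ with marginals $x$, and let $\epsilon>0$. For every large $L$ there is a block of $O(L)$ gossip rounds, independent of $t$ and $\Gamma'$, whose links form a strongly connected graph and which has the following property. If the system is ready when the block starts, then it is ready when the block ends, and the empirical distribution of action profiles in the block is within $\epsilon$ of $\pi$.*

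*Proof.* Let the block start at time $t$, and write $[y]=[y]_t$. Below, $o(1)$ tends to zero as $L\to\infty$, uniformly in $t$, $\Gamma'$, the ready state and the tie-breaking. The block will have $O(L)$ rounds and $O(m)$ instructions. The instructions thus occupy only $O(\sqrt L)$ rounds.

*Preliminary estimates.* During the block $f$ moves by $O(L/t)$. By (R3) and convexity, every stored vector $y$ satisfies $[y]=O(1)$ throughout. This has three consequences. First, all estimates are within $O(1/L)$ of $x'$, so only actions in the supports are played. Second, by Lemma 4, each instruction has error $o(1)$ in rescaled coordinates. Third, Taylor expansion at $x'$ gives
$$\frac tL\,g'_\alpha(y)=\alpha^\top M[y]+o(1).\tag{5}$$

Let $z_s=s(f_s-x')/L$. Within the block,
$$z_{s+1}=z_s+\frac{a_{s+1}-x'}{L},\qquad[f_s]=z_s+o(1).\tag{6}$$
So the rounds spent on instructions change $z$ by $o(1)$ in total. By (R1), there is $\xi\in V$ with $z_t=\xi+o(1)$ and $\|\xi\|\le1+o(1)$.

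Suppose agent $i$ copies a guide $G_b$ with $b\in S_i$ whose rescaled vector is within $2$ of $\zeta_b$. By (4) and (5), the rescaled gain of $b$ over any other action of $S_i$ is at least $\Lambda-2\mu-o(1)>0$. The agent therefore plays $b$ until it next listens. In this way the network can *force* any profile in $S$.

Given a fixed $v\in V$, choose $h>0$ with $x+v/h\in X$, and a distribution $\nu$ on $S$ with marginals $x+v/h$. Force each $a\in S$ in turn and idle for $\lfloor h\nu(a)L\rfloor$ rounds. By (6), this adds $v+o(1)$ to $z$. We call this operation Shift$(v)$.

*Step 1: renew the guides.* For each guide perform Shift$(\zeta_b)$, Snap$(G_b)$ and Shift$(-\zeta_b)$. Afterwards
$$z=\xi+o(1),\qquad[\upsilon^{G_b}]=\xi+\zeta_b+o(1).\tag{7}$$
A renewed guide is still within $2$ of $\zeta_b$, so forcing remains available throughout.

*Step 2: cancel the deviation.* We perform stages $k=0,\dots,n-1$, and show by induction that $z=Y_k\xi+o(1)$ at the start of stage $k$. Each stage begins with a Snap, and the snapshot is kept if a later stage refers to it. By Lemma 3 we have enough relays for this. So in stage $k$ some relay $r$ satisfies $[\upsilon^r]=Y_{\tau(k)}\xi+o(1)$.

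Write $\alpha_k=e_b-e_c$, a switch of agent $i$. Force the other agents to a fixed profile $a_{-i}$ of support actions, and put $h=2\Lambda c_k$. For each $\theta=\frac1m,\frac2m,\dots,1$, use two Mix instructions and a Copy to give agent $i$ the vector
$$\tfrac12\upsilon^r+\tfrac12\big(\theta\,\upsilon^{G_b}+(1-\theta)\,\upsilon^{G_c}\big),$$
and then idle for $\lfloor hL/m\rfloor$ rounds. By (7), this vector has rescaled value
$$\tfrac12(Y_{\tau(k)}+I)\xi+\tfrac12\big(\theta\zeta_b+(1-\theta)\zeta_c\big)+o(1).$$

Since $\|\xi\|\le2$, every switch $\gamma$ satisfies $|\gamma^\top M(Y_{\tau(k)}+I)\xi|\le\Lambda/4$. By (4) and (5), one of $b$ and $c$ has rescaled gain at least $\Lambda/8-o(1)$ over every third action of $S_i$. Hence agent $i$ plays $b$ or $c$.

Put $\sigma=\alpha_k^\top M(Y_{\tau(k)}+I)\xi$. The rescaled gain of $b$ over $c$ is
$$\frac\sigma2+\Lambda\Big(\theta-\frac12\Big)+o(1).$$
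Up to $o(1)$, it changes sign at $\theta=\frac12-\frac\sigma{2\Lambda}\in[\frac38,\frac58]$. So $b$ is played in a fraction $\frac12+\frac\sigma{2\Lambda}+o(1)$ of the rounds. By (6), $z$ increases by
$$v+c_k\sigma\alpha_k+o(1),\qquad\text{where }v=h\Big(\frac{(b,a_{-i})+(c,a_{-i})}2-x\Big)\in V.$$
The vector $v$ does not depend on $\xi$, and we end the stage with Shift$(-v)$. By (3), we now have $z=Y_{k+1}\xi+o(1)$. After the last stage, $z=o(1)$.

*Step 3: set the joint distribution.* Force each $a\in S$ for $\lfloor h_0\pi(a)L\rfloor$ rounds. This changes $z$ by $o(1)$. If the constant $h_0$ is large enough, the empirical distribution in the block is within $\epsilon$ of $\pi$.

*Step 4: reset the other nodes.* Relay $r_1$ listens once to every other node and then copies a guide. Then every node other than $r_1$ and the guides copies $r_1$.

The block ends at a time $t^+$ with $t^+/t=1+o(1)$. Rescaling at $t^+$ instead of $t$ therefore changes all rescaled vectors by $o(1)$. Property (R1) holds because $z=o(1)$ and no action outside the supports was played. Property (R2) follows from (7), and (R3) follows from (7) and Step 4.

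Finally, every node sends to $r_1$, relay $r_1$ sends to every other node that is not a guide, and the agents send to the guides in Step 1. So the links form a strongly connected graph. ∎

It remains to make the system ready for the first time. For this the network executes a plan, using one *plan relay* for each query.

**Lemma 6.** *Fix a plan, a starting time and a small $\epsilon>0$. There is a finite gossip schedule, depending only on these data, with the following property. Suppose the plan has unique answers in $\Gamma$ from $p$, the plan relays start within $O(\epsilon)$ of $p$, and $\|\Gamma'-\Gamma\|\le\epsilon$. If $\epsilon$ is small enough, depending on $\Gamma$, $p$ and the plan, then in $\Gamma'$ each plan relay $k$ ends within $O(\epsilon)$ of $q^k$. In particular, agent $i_k$ can be forced to play the $k$-th answer by copying that relay.*

*Proof.* Choose $m$ with $(1-\omega)^m\le\epsilon$, and idle until $m/t\le\epsilon$. Then treat the queries in order. For query $k$, agent $j=i_k$ copies relay $k$, and the network idles until the time has grown by a factor of $1/\epsilon$. Next, for every later plan relay $l$, perform Copy$(r_1,l)$, Stamp$(r_1,j)$, Mix$(r_2,r_1,l,\lambda)$ and Copy$(l,r_2)$. Ideally this replaces $\upsilon^l_j$ by $(1-\lambda)\upsilon^l_j+\lambda f_j$ and preserves the other components.

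Every convex combination can be built by successive two-term averages. So we can choose the numbers $\lambda$, from the coefficients of the plan alone, so that relay $l$ ideally holds $q^l$ when its turn comes.

Suppose inductively that all errors before query $k$ are $O(\epsilon)$. The best response to $q^k$ is unique, so agent $j$ plays it throughout the idle period. Then $f_j$ ends within $\epsilon$ of its unit vector. By Lemma 4, the errors after query $k$ are again $O(\epsilon)$. ∎

**Theorem 2.** *Let $x$ be a regular equilibrium of $\Gamma$ that is pure or frustrated, and reachable from $p$. Let $\pi$ be any distribution on $S$ with marginals $x$, and let $\epsilon>0$. There is an admissible, eventually periodic gossip network with at most $3N^2K^2$ relays with the following property. For all $\Gamma'$ near $\Gamma$ and all initial vectors near $p$, every run satisfies*
$$\|f_t-x(\Gamma')\|=O(1/t),$$
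*and the empirical distribution of action profiles is eventually within $\epsilon$ of $\pi$.*

*Proof.* First apply Lemma 6 to a plan whose answers include all support actions. This takes a fixed number of rounds. Afterwards the plan relays can force any profile in $S$.

Suppose $x$ is pure, and hence strict. Force $x$ for a long time, perform Snap$(r_1)$, and let all other nodes copy $r_1$. All vectors then lie in a small ball around $x$ on which $x$ is the unique best response. This ball is preserved by averaging and by playing $x$. The network can now cycle through all links forever, and $x$ is played in every later round.

Suppose $x$ is frustrated. Take $L$, $m$ and $\Gamma'$ as in Lemma 5. Use the plan relays to force each $a\in S$ for $\lceil\pi(a)L^2\rceil$ rounds. At the resulting time $t=L^2+O(m)$ we have $t\ge L^2$ and
$$\|z_t\|=O\big(m/L+L\|x'-x\|\big)=o(1).$$
Now perform Steps 1 and 4 of the block, forcing with the plan relays instead of the guides. Lemma 4 with $\rho=1$ bounds the rescaled error of each instruction by $O(L(1-\omega)^m+m/L)=o(1)$. So (7) holds with $\xi=0$. Actions outside the supports can have occurred only during the plan and during $O(1)$ instructions, that is, in $O(m)$ rounds. Hence the system is ready when $L$ is large.

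From then on, repeat the block of Lemma 5, with $\epsilon/2$ in place of $\epsilon$. The system is ready after every repetition. Since $L$ and the period are fixed, (R1) gives the rate $O(1/t)$.

Even if we allow $NK^2+N$ plan relays, as we will need below, the number of relays is at most
$$(NK^2+N)+NK+\big(2N^2(K-1)^2+2\big)+2\le3N^2K^2 .\qquad∎$$

### D. Characterization

We can now state the main result.

**Theorem 3.** *Fix $p\in X$. For almost every game and each of its Nash equilibria $x$, the following hold.*

*(a) The equilibrium $x$ is attainable from $p$ if and only if it is reachable from $p$ and is not complementary.*

*(b) The equilibrium $x$ is globally attainable if and only if it is reachable from every pure profile and is not complementary.*

*In both cases, an eventually periodic gossip network with at most $3N^2K^2$ relays attains $x$ at rate $O(1/t)$.*

Recall that a pure equilibrium is, by definition, never complementary.

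*Proof.* Assume (G1)–(G4), with (G4) holding for $p$ and for all pure priors.

(a) If $x$ is not complementary, it is pure or frustrated by Lemma 1. So sufficiency follows from Theorem 2.

Conversely, let $x$ be attainable. If it were complementary, DFP would converge to a regular complementary equilibrium on an open set of games, contrary to Theorem 1. Let $B_j$ be the set of reachable actions of agent $j$. By (G4), every best response to a point of $\mathcal H(p,B)$ is reachable. By induction on $t$, all vectors stay in $\mathcal H(p,B)$ and only reachable actions are played. Hence $x$ is reachable.

(b) Necessity follows from (a) applied to the pure priors.

For sufficiency, let the network first idle. Every agent then repeats its first action, so $f_t$ equals some unknown pure profile $a$. Lemma 8 in the Appendix provides a finite sequence of plans with rational coefficients. Each outputs a pure profile that is the prior of the next, and the final output $a^*$ does not depend on $a$.

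We execute these plans one after another. For each, we apply Snap to all plan relays, run the schedule of Lemma 6, and force the output profile until $f$ is close to it. By (G3), all answers are unique for every $a$. There are finitely many plans and pure profiles, so one precision and one neighborhood of $\Gamma$ work for all of them. At the end, a Snap brings every plan relay close to $a^*$, whatever the initial vectors were.

The proof of Theorem 2 uses the initial vectors only through the plan relays. It therefore applies from this time on with $p=a^*$. ∎

**Remark 1.** For games satisfying (G1)–(G4), the reachability condition in (b) says that $S$ lies in every set closed under rational behavior in the sense of Basu and Weibull [21]. It holds automatically if the game has no proper set of this kind.

**Remark 2.** Theorem 3 is consistent with the outer bounds in [1], [9], [10], which allow every equilibrium as a limit. The network acts on deviations of order $1/t$. These are of the same order as the estimation errors, and they disappear in the continuous-time approximation.

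## V. Examples

### A. The games of Shapley and Jordan

In Shapley's game, two agents choose from $\{1,2,3\}$, with $u_1=\mathbb 1[a_1=a_2]$ and $u_2=\mathbb 1[a_2\equiv a_1+1\bmod3]$. The unique equilibrium is uniform and regular. All coefficients $\alpha^\top M\beta$ between different agents lie in $\{\pm1,\pm2\}$.

Given an order of the actions of agent 1, complementarity would require every upward switch of agent 2 to have strictly increasing entries along that order. Only one switch does, while three are upward. By Lemma 1 the equilibrium is frustrated.

In Jordan's game, three agents have two actions each. Agent 1 wants to match agent 2, agent 2 wants to match agent 3, and agent 3 wants to differ from agent 1. The unique equilibrium is regular, and its switch graph is a directed cycle of length six. So it is frustrated.

In both games, and in all nearby games, iterated best responses to pure actions produce every action. Theorems 2 and 3 give the following.

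**Corollary 1.** *In the games of Shapley and Jordan, the equilibrium is attainable from every prior at which best responses are unique. In almost every nearby game it is globally attainable.*

### B. Different limits in near-potential games

Let three agents have actions $0$ and $1$, and let $y_i$ be the probability of action $1$. Give all agents the utility
$$u(y)=\big(y_1-\tfrac15\big)\big(y_2+y_3-\tfrac25\big)-\tfrac12\big(y_2-\tfrac15\big)\big(y_3-\tfrac15\big).$$
The gains of action $1$ over action $0$ are
$$g_1=y_2+y_3-\tfrac25,\qquad g_2=y_1-\tfrac12y_3-\tfrac1{10},\qquad g_3=y_1-\tfrac12y_2-\tfrac1{10}.$$
Considering the cases $y_1=0$, $y_1=1$ and $0<y_1<1$ gives five equilibria.

| Equilibrium | Potential |
|---|---|
| $(1,1,1)$, strict | $24/25$ |
| $(0,0,0)$, strict | $3/50$ |
| $(\frac1{10},\frac25,0)$ and $(\frac1{10},0,\frac25)$ | $1/50$ |
| $x=(\frac15,\frac15,\frac15)$ | $0$ |

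**Corollary 2.** *In every game near this one, FP plays a strict equilibrium from some time on, for every prior of any finite weight. On one admissible network, DFP converges in all these games to the continuation of $x$, from an open set of priors.*

*Proof.* The matrix $(\partial g_i/\partial y_j)$ has determinant $-1$, so $x$ is regular. The product of its three entries above the diagonal is negative, and reversing an agent's order does not change this product. By Lemma 1, $x$ is frustrated. The best response to $p=(1,0,0)$ is $(0,1,1)$. After these answers every point of $X$ can be queried, so all actions are reachable. Theorem 2 gives the claim about DFP.

Now consider FP in a nearby game, with beliefs $y$ and step sizes $\lambda_t\sim1/t$. Suppose $(0,0,0)$ is played at $y$. Let $c_i$ be the small coefficient of $y_jy_k$ in $g'_i$, where $j,k$ are the other agents. At the next belief,
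$$g'_i((1-\lambda_t)y)=(1-\lambda_t)g'_i(y)+\lambda_tg'_i(0)-\lambda_t(1-\lambda_t)c_iy_jy_k<0 .$$
So $(0,0,0)$ is played forever.

If $(0,0,0)$ is never played, then eventually $y_1+y_2+y_3\ge9/10$. Remove from this region a small open ball around $(1,1,1)$ on which $(1,1,1)$ is the unique best response. What remains is compact and contains no equilibrium of the original game. On it, the sum of the agents' best improvements in $u$ is at least some $c>0$. If the game is close enough to the original one, each late round spent there raises $u$ by at least $c\lambda_t/2$. Since $u$ is bounded, FP enters the ball, and then plays $(1,1,1)$ forever. ∎

The guarantee in [1, Theorem 1] compares the limiting potential with the lowest potential among approximate equilibria. In this example DFP robustly converges to the equilibrium of lowest potential, while FP never does.

### C. Target assignment

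The experiments in [1] use $N=K$ agents and targets. Agent $i$ receives $1/d_{ik}$ if it alone selects target $k$, and zero otherwise. Here $d_{ik}$ is its estimate of the distance to the target. Let $K\ge3$, and take the potential game with all $d_{ik}=1$ as the nominal game.

At the uniform equilibrium, switches of different agents satisfy
$$\alpha^\top M\beta=-(1-1/K)^{N-2}\langle\alpha,\beta\rangle,$$
where both are viewed as vectors indexed by targets. The $N\times N$ matrix with zero diagonal and ones elsewhere is invertible, so this equilibrium is regular.

Write $(b,c)$ for $e_b-e_c$. There is an arc from $(b,c)$ of one agent to $(c,b)$ of any other. From there, arcs lead back to every $(b,c')$ and $(b',c)$ of the first agent. Since $K\ge3$, the switch graph is strongly connected.

Let all $p_j$ equal one distribution $q$ with distinct entries. If all other agents are believed to use the same distribution, the best response is its least likely target. Querying a mixture of the uniform distribution on the targets found so far with a small weight on $q$ therefore yields a new target. So all actions are reachable.

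Apply Theorem 2 with $\pi$ uniform on the profiles $(k,\dots,k)$, and again with $\pi$ uniform on the one-to-one assignments. For all distance estimates close to $1$, we obtain two networks on which the frequencies converge to the same Nash equilibrium. On the first, all agents collide in all but an $\epsilon$ fraction of rounds. On the second, all targets are covered in all but an $\epsilon$ fraction of rounds. It is known that convergent frequencies can hide miscoordination [20]. Here it persists under every small perturbation of the payoffs.

### D. A game in which no network helps

Let agents 1 and 2 have actions $\{1,2,3\}$, and let agent 3 have actions $\{0,1,2,3\}$. Agent 3 receives $2/5$ from action $0$ and $\mathbb 1[a_1=k]$ from action $k\ge1$. If $a_3\ne0$, agents 1 and 2 play Shapley's game. If $a_3=0$, both receive $A_{a_1a_2}$, where
$$A=v_1v_1^\top+\tfrac1{12}v_2v_2^\top,\qquad v_1=(-1,0,1)^\top,\quad v_2=(1,-2,1)^\top .$$

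**Corollary 3.** *This game has a neighborhood with the following property. For every admissible network and all initial vectors, in almost every game of the neighborhood no run of DFP converges.*

*Proof.* Let $x$ be an equilibrium, and let $\lambda$ be the probability that $a_3\ne0$. The payoff vectors of agents 1 and 2 are $((1-\lambda)A+\lambda I)x_2$ and $((1-\lambda)A+\lambda Q)x_1$, where $Q$ is a cyclic shift. The matrix $A$ annihilates constant vectors. On the plane of vectors with zero sum, $A$ has eigenvalues $2$ and $1/2$, and $Q$ is a rotation by $120^\circ$. On this plane the first matrix is positive definite, and the second has determinant $(1-\lambda)^2+\lambda^2-\frac54\lambda(1-\lambda)>0$. So each of the two agents is indifferent among all its actions only if the other plays uniformly.

If $\lambda=1$, then $x_1$ is uniform, as in Shapley's game, and agent 3 would deviate to $0$. Hence $\lambda<1$, and all entries of $x_1$ are at most $2/5$. Thus $x_1$ is completely mixed. It follows in turn that $x_2$ is uniform, that $x_1$ is uniform, and that $\lambda=0$. The equilibrium is therefore unique and regular.

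In the natural orders, switches between adjacent actions satisfy $\alpha^\top A\beta=1\pm\frac34>0$ when both are upward. So the equilibrium is complementary. All nearby games also have a unique equilibrium, which is regular and complementary. The claim follows from Lemma 2 and Theorem 1. ∎

## VI. Conclusion

For almost every finite game, we characterized the equilibria to which a time-varying network can make DFP converge robustly. Apart from reachability, the only obstacle is local strategic complementarity at a mixed equilibrium. Vanishing estimation errors thus preserve the known bounds for FP without preserving its limits.

The networks we construct use relays and are designed for a neighborhood of a given game. The neighborhood may be small and the period long. We have not determined the least number of relays needed, or which equilibria are attainable on static networks.

## Appendix

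**Lemma 7.** *For each $p\in X$, almost every game satisfies (G1)–(G4).*

*Proof.* We repeatedly use the operation of adding a constant to all payoffs $u_i(b,\cdot)$ of an action $b$. This does not change $M$.

Property (G1) is due to Harsanyi [22]. For completeness, fix supports $S$ and consider the map that sends a profile with these supports to the projection of its payoff vectors on $V$. By Sard's theorem, for almost all constants added to the support actions, $M$ is invertible on $V$ at every zero of this map. These zeros are countable. For almost all constants added to the other actions, none of them ties with a support action at any zero. Fubini's theorem gives (G1).

For (G2), fix $S$, $\alpha$ and $\beta$, and let $D=\dim V$. For a fixed $x$ with supports $S$, the $D$ indifference conditions and the condition $\alpha^\top M\beta=0$ are linear equations in the payoffs. They are independent, because adding constants changes the first $D$ expressions arbitrarily without changing the last, which is not identically zero. Since $x$ ranges over a set of dimension $D$, the semialgebraic set of solutions $(\Gamma,x)$ has dimension less than that of the space of games. Its projection is a null set.

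Property (G3) excludes countably many hyperplanes.

For (G4), fix $B$ and an action $b$ of agent $i$, and consider
$$\max_{y\in\mathcal H(p,B)}\Big(u_i(b,y_{-i})-\max_{c\ne b}u_i(c,y_{-i})\Big).$$
The property can fail only if one of these finitely many numbers is zero. Adding a constant to $u_i(b,\cdot)$ shifts the number by that constant, so this happens only on a null set. ∎

The last lemma uses the pair-merging argument from the theory of synchronizing automata [23]. Under (G3), a plan with rational coefficients has unique answers from every pure prior. Designating one query for each agent as its output therefore defines a map $\mathcal A\to\mathcal A$. Let $\mathcal F$ be the set of finite compositions of such maps, where each plan has at most $NK^2+N$ queries.

**Lemma 8.** *Suppose (G3) holds and some equilibrium is reachable from every pure profile. Then $\mathcal F$ contains a constant map.*

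*Proof.* Let $R(a)=\prod_jR_j(a)$ be the product of the sets of actions reachable from $a\in\mathcal A$. Rational plans suffice to reach these actions, because unique best responses persist under small changes of the coefficients. If $a'\in R(a)$, then $R(a')\subseteq R(a)$.

Fix a profile $s$ in the support of the equilibrium, and put $C=R(s)$. By hypothesis, $s\in R(a)$ for every $a$. Hence $s\in C$, and $R(a)=C$ for every $a\in C$. Thus every map in $\mathcal F$ preserves $C$, and every profile can be sent into $C$ by some map in $\mathcal F$. Consequently any two profiles can be sent into $C$ by the same map.

Let $a,a'\in C$. Let $Z_j$ be the set of pairs $(b,b')$ such that some query to agent $j$, in some rational plan, has answer $b$ from $a$ and answer $b'$ from $a'$. After concatenating plans and dropping queries with repeated pairs, one plan with at most $NK^2$ queries produces all these pairs.

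Regard $Z_j$ as a set of arcs on $C_j$. Since $R_j(a)=R_j(a')=C_j$, every vertex has an outgoing arc. So there is a directed cycle, possibly a loop. The uniform average of the answers along this cycle is the same mixed strategy in both runs. Query each agent once more at the profile of these averages. The resulting output is the same from $a$ and from $a'$.

So any two profiles are merged by some map in $\mathcal F$. Composing such maps reduces the size of the image until it is a single profile. ∎

## References

[1] S. Aydın, S. Arefizadeh, and C. Eksin, "Decentralized fictitious play in near-potential games with time-varying communication networks," arXiv:2103.09845, 2021.

[2] S. Aydın, S. Arefizadeh, and C. Eksin, "Decentralized fictitious play converges near a Nash equilibrium in near-potential games," in *Proc. Asilomar Conf. Signals, Systems, and Computers*, 2021.

[3] D. Monderer and L. S. Shapley, "Fictitious play property for games with identical interests," *J. Econ. Theory*, vol. 68, 1996.

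[4] O. Candogan, A. Ozdaglar, and P. A. Parrilo, "Dynamics in near-potential games," *Games Econ. Behav.*, vol. 82, 2013.

[5] L. S. Shapley, "Some topics in two-person games," in *Advances in Game Theory*, Princeton Univ. Press, 1964.

[6] J. S. Jordan, "Three problems in learning mixed-strategy Nash equilibria," *Games Econ. Behav.*, vol. 5, 1993.

[7] B. Swenson, S. Kar, and J. Xavier, "Empirical centroid fictitious play: An approach for distributed learning in multi-agent games," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[8] C. Eksin and A. Ribeiro, "Distributed fictitious play for optimal behavior of multi-agent systems with incomplete information," arXiv:1602.02066, 2016.

[9] M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM J. Control Optim.*, vol. 44, 2005.

[10] B. Swenson, S. Kar, J. Xavier, and D. S. Leslie, "Robustness properties in fictitious-play-type algorithms," *SIAM J. Control Optim.*, vol. 55, 2017.

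[11] B. Swenson, R. Murray, and S. Kar, "On best-response dynamics in potential games," *SIAM J. Control Optim.*, vol. 56, 2018.

[12] V. Krishna and T. Sjöström, "On the convergence of fictitious play," *Math. Oper. Res.*, vol. 23, 1998.

[13] J. S. Shamma and G. Arslan, "Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[14] S. A. Toonsi and J. S. Shamma, "Higher-order uncoupled dynamics do not lead to Nash equilibrium — except when they do," arXiv:2304.04282, 2023.

[15] F. Echenique and A. Edlin, "Mixed equilibria are unstable in games of strategic complements," *J. Econ. Theory*, vol. 118, 2004.

[16] F. Echenique, "Comparative statics by adaptive dynamics and the correspondence principle," *Econometrica*, vol. 70, 2002.

[17] E. Fridman and A. Selivanov, "Using delay for control," *Annu. Rev. Control Robot. Auton. Syst.*, vol. 8, 2025.

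[18] A. Cetinkaya, T. Hayakawa, and M. A. F. bin Mohd Taib, "Stabilizing unstable periodic orbits with delayed feedback control in act-and-wait fashion," arXiv:1801.05135, 2018.

[19] G. Zames and N. A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[20] D. Fudenberg and D. M. Kreps, "Learning mixed equilibria," *Games Econ. Behav.*, vol. 5, 1993.

[21] K. Basu and J. W. Weibull, "Strategy subsets closed under rational behavior," *Econ. Lett.*, vol. 36, 1991.

[22] J. C. Harsanyi, "Oddness of the number of equilibrium points: A new proof," *Int. J. Game Theory*, vol. 2, 1973.

[23] J. Černý, "Poznámka k homogénnym experimentom s konečnými automatmi," *Mat.-Fyz. Časopis*, vol. 14, 1964.
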